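# Stable strong duality without regularity conditions for multi-composed convex optimization problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Grad, Wanka and Wilfer characterized stable strong Lagrange duality for convex problems with an $n$-fold composed objective by a closedness type regularity condition. We modify the dual problem, keeping the composed functions separated, so that stable strong duality needs neither a regularity condition nor semicontinuity. Under their monotonicity and domain inclusion hypotheses it suffices, in arbitrary spaces, to restrict the conjugates to certain affine subspaces and to admit discontinuous multipliers. When the intermediate and constraint spaces have dimension at most $d$, we construct an exact convex dual that requires no knowledge of these subspaces. For fixed $d$ it has $O(n)$ variables under the domain inclusions and $O(n\log^d n)$ variables without them, whereas the usual extended dual of facial reduction needs order $n^2$. Within the family of duals considered, the first bound and the exponent $d$ in the second are optimal. We also derive $\varepsilon$-subdifferential formulae and $\varepsilon$-optimality conditions.

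**Key words:** composed functions, conjugate functions, stable strong duality, facial reduction, extended duals, fractional programming

## 1 Introduction and preliminaries

Problems from fractional, entropy and multistage optimization lead to the minimization of $f\circ F^1\circ\dots\circ F^n$ under cone constraints. Wanka and Wilfer [14] assigned to such a problem a Lagrange dual in which the composed functions occur separately. For closed convex data, Grad, Wanka and Wilfer [6, Theorems 2.1 and 3.1] proved that stable strong duality for this dual, as well as a chain rule for the $\varepsilon$-subdifferential, is equivalent to a closedness condition $(RC_L)$. For a single composition see [2], and see [3, 13] for weaker semicontinuity and monotonicity hypotheses combined with qualification conditions. As $(RC_L)$ is necessary, it can only be removed by changing the dual.

Three ways of avoiding regularity conditions are known.

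- Sequential formulae, given for multi-compositions in [4], replace attained multipliers by limits.
- The facial reduction of Borwein and Wolkowicz [1], extended by Scott [12] to $f+g\circ A$, restricts the data to a face or an affine subspace that has to be found first.
- The extended duals of Ramana [10], Pataki [9], Liu and Pataki [8] and Hu [7] make this search a part of one convex dual problem. They contain a copy of all multipliers for each reduction step. An $n$-fold composition can require $n$ steps, so their size is quadratic in $n$.

We first prove a formula of the second kind in arbitrary spaces, under the non-topological hypotheses of [6] (Theorem 2.1). Our main result, Theorem 2.2, is of the third kind. For intermediate and constraint spaces of bounded dimension $d$, it lowers the quadratic size to a linear one. It also allows the domain inclusions of [6] to be dropped, at the cost of a factor $O(\log^d n)$. Theorem 2.3 shows that, for duals of our form, this factor is necessary up to powers of $\log\log n$.

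The restriction to affine subspaces comes from [1, 12], the encoding of subspaces by positive semidefinite matrices from [10], and the convexity of the set of reducing sequences from [8]. The new ingredient is to confine each reduction step to a window of consecutive functions, with the windows fixed in advance. Choosing them resembles the non-adaptive relaxation problem for shortest paths [5].

We use the notation of [6]. A convex cone $K\ni0$ induces the order $\leqq_K$, and vector functions may take a greatest element $+\infty$ as a value, which compositions preserve. The topological and algebraic duals of $X$ are $X^*$ and $X'$. For a linear functional $z$ we put $(zF)=\langle z,F(\cdot)\rangle$ on $\operatorname{dom}F$ and $(zF)=+\infty$ elsewhere. We write $h_S^*(z)=\sup_{y\in S}\{\langle z,y\rangle-h(y)\}$ and agree that $+\infty-\infty=+\infty$.

Let $E_0,\dots,E_n$ be real vector spaces and $E_{-1}=E_{n+1}=\{0\}$. Functions and multipliers indexed by these two trivial spaces are always zero. A *chain* $G$ consists of convex sets $G_j\subseteq E_j\times E_{j-1}$, $j=0,\dots,n+1$, called *layers*.

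- A *trajectory* is a family $(y_i)$ with $(y_j,y_{j-1})\in G_j$ for all $j$. The convex set of the $i$-th components of all trajectories is $Y_i(G)$.
- A point $y_i\in E_i$ is *continuable* if there are $y_{i-1},\dots,y_{-1}$ with $(y_j,y_{j-1})\in G_j$ for $j\le i$.
- The chain is *regular* if it has a trajectory and the convex set
$$U(G)=\{(\eta_i-y_i)_{i=0}^n:\ (y_j,\eta_{j-1})\in G_j,\ j=0,\dots,n+1\}$$
is absorbing in its linear span.
- A *thread* is a family of affine functions $w_i:E_i\to\mathbb R$ with $w_j(y)\le w_{j-1}(\eta)$ for all $j$ and all $(y,\eta)\in G_j$. It is *tight* if these are always equalities.

Along a trajectory, a thread satisfies $0\le w_n(y_n)\le\dots\le w_0(y_0)\le0$. Hence $w_i$ vanishes on $Y_i(G)$.

The first lemma is standard perturbation duality, written for chains.

**Lemma 1.1.** *Let $G$ be a chain having a trajectory.*

*(a) Let $G$ be regular and let $\theta_j:G_j\to[-\infty,+\infty)$ be convex. If the infimum $v$ of $\sum_j\theta_j(y_j,y_{j-1})$ over the trajectories is finite, then there are $z_i\in E_i'$ with*
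$$\sum_{j=0}^{n+1}\ \sup_{(y,\eta)\in G_j}\{\langle z_j,y\rangle-\langle z_{j-1},\eta\rangle-\theta_j(y,\eta)\}=-v.\tag{1}$$

*(b) If the spaces $E_i$ are finite-dimensional and every thread is tight, then $G$ is regular.*

**Proof.** (a) For $u\in\operatorname{span}U(G)$ let
$$p(u)=\inf\Big\{\sum_j\theta_j(y_j,\eta_{j-1}):\ (y_j,\eta_{j-1})\in G_j,\ \eta_i-y_i=u_i\Big\}.$$
This function is convex, has an absorbing domain and satisfies $p(0)=v$. Its directional derivative at $0$ is therefore finite and sublinear. The Hahn–Banach theorem gives $z_i$ with $p(u)\ge v-\sum_i\langle z_i,u_i\rangle$, which is "$\le$" in (1). Evaluating along trajectories gives "$\ge$", for any choice of the $z_i$.

(b) If $0\notin\operatorname{ri}U(G)$, some linear functional $(a_i)$ is nonnegative and not identically zero on $U(G)$. Fix a trajectory $\bar y$ and put $w_i=\langle a_i,\cdot-\bar y_i\rangle$. The sum $\sum_j[w_{j-1}(\eta_{j-1})-w_j(y_j)]$ is nonnegative and not identically zero on $\prod_jG_j$, and each term vanishes at $\bar y$. Varying one layer at a time shows that $w$ is a thread. It is not tight. $\square$

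**Lemma 1.2.** *Let $1\le i\le n$ and $(y,\eta)\in G_i$. If $y\in\operatorname{aff}Y_i(G)$ and $\eta$ is continuable, then $\eta\in\operatorname{aff}Y_{i-1}(G)$.*

**Proof.** Write $y=(1+s)a-sb$ with $a,b\in Y_i(G)$ and $s\ge0$. Let $b'$ follow $b$ on a trajectory and put $a'=(\eta+sb')/(1+s)$. By convexity, $(a,a')\in G_i$ and $a'$ is continuable. Thus $a'\in Y_{i-1}(G)$, and $\eta=(1+s)a'-sb'$. $\square$

The next two statements are combinatorial. Intervals are nonempty sets of consecutive integers, and two intervals *touch* if their union is an interval. The *load* of a finite sequence of intervals is the largest number of its terms having a common point. A *$d$-walk* is a sequence of load at most $d$ whose consecutive terms touch.

A *schedule* is a sequence $\Sigma=(I_1,\dots,I_T)$ of intervals, called *windows*. Its *length* is $|\Sigma|=\sum_\tau|I_\tau|$. It *carries* $(J_1,\dots,J_m)$ if $J_k\subseteq I_{\tau_k}$ for some $\tau_1<\dots<\tau_m$. In that case, choosing each $\tau_k$ in turn as small as possible also succeeds. We call this choice the earliest embedding.

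**Lemma 1.3.** *There is an explicit schedule $\Sigma_{n,d}$ in $\{0,\dots,n\}$ that carries every $d$-walk in this set and satisfies*
$$|\Sigma_{n,d}|\le2(n+1)\big(2\lceil\log_2(n+1)\rceil+4\big)^d.$$

**Proof.** Let $I$ be an interval whose cardinality is a power of two, with lower half $I^-$ and upper half $I^+$. Let $\Sigma_0(I)$ be empty, and define by concatenation
$$\Sigma_d^{\to}(I)=\big(\Sigma_d^{\to}(I^-),\,I,\,\Sigma_{d-1}(I),\,I,\,\Sigma_d^{\to}(I^+)\big),$$
omitting the two outer entries if $|I|=1$. Define $\Sigma_d^{\leftarrow}(I)$ in the same way with the halves exchanged, and put
$$\Sigma_d(I)=\big(\Sigma_{d-1}(I),\,\Sigma_d^{\to}(I),\,\Sigma_d^{\leftarrow}(I),\,\Sigma_{d-1}(I)\big).$$
We prove by induction on $d$ that $\Sigma_d(I)$ carries every $d$-walk $(J_1,\dots,J_m)$ in $I$. The case $d=0$ is trivial. Let $W=\bigcup_kJ_k$, and call the walk *rightward* if $\min W\in J_1$ and $\max W\in J_m$.

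We first show, by induction on $|I|$, that $\Sigma_d^\to(I)$ carries every rightward $d$-walk. If $|I|=1$, the terms after the first form a $(d-1)$-walk. If $W$ lies in one half, the induction hypothesis applies.

Otherwise, let $J_a$ be the first term meeting $I^+$ and $J_b$ the last term meeting $I^-$. Then $a\le b+1$. If $a>1$, the terms before $J_a$, followed by $J_a\cap I^-$ when this set is nonempty, form a rightward $d$-walk in $I^-$. So $\Sigma_d^\to(I^-)$ carries the terms before $J_a$. Symmetrically, $\Sigma_d^\to(I^+)$ carries those after $J_b$. If $a\le b$, place $J_a$ and $J_b$ in the copies of $I$, using one copy if $a=b$. When $a<b$, the terms with indices $k\le a$ or $k\ge b$ cover $W$. The remaining terms thus form a $(d-1)$-walk, which $\Sigma_{d-1}(I)$ carries.

For a general walk, choose terms containing $\min W$ and $\max W$. The part from the earlier to the later of these is carried by $\Sigma_d^\to(I)$ or, by symmetry, by $\Sigma_d^\leftarrow(I)$. This part covers $W$, so the parts before and after it are $(d-1)$-walks. The induction is complete.

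Let $s_d$ be the largest load of $\Sigma_d(I)$ for $|I|\le2^h$. A point lies in at most $h+1$ of the intervals obtained by repeated halving, so
$$s_d\le2s_{d-1}+2(h+1)(s_{d-1}+2).$$
Consequently $s_d+2\le2(2h+4)^d$. Take $h=\lceil\log_2(n+1)\rceil$ and $I=\{0,\dots,2^h-1\}$, intersect the windows with $\{0,\dots,n\}$, and discard empty intersections. $\square$

A sequence of intervals is *descending* if $\min J_1>\min J_2>\cdots$.

**Lemma 1.4.** *For each $d\ge1$ there is $\gamma_d>0$ such that, for large $n$, every schedule carrying all descending sequences of load at most $d$ in $\{0,\dots,n-1\}$ has length at least $\gamma_d\,n(\log n/\log\log n)^d$.*

**Proof.** Put $\rho=\lceil2|\Sigma|/n\rceil$ and $M=6\rho+4$. The set $V$ of points of $\{0,\dots,n-1\}$ lying in at most $\rho$ windows has at least $n/2$ elements. We replace the windows by their traces on $V$ and understand intervals relative to $V$. Filling the gaps of such intervals does not increase the load, so the hypothesis persists.

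Call a schedule *$r$-universal* on an interval if one of its windows contains this interval and it carries all descending sequences of load at most $r$ in it. We claim that a schedule of load at most $\rho$ which is $r$-universal on $M^h$ points has, on these points, length at least
$$4^{-r}\binom hrM^h.\tag{2}$$
This is clear if $r=0$ or $h=0$. Otherwise we use induction on $h$ and split the points into equal blocks $V_1,\dots,V_M$, listed from the top down.

Let $t_0=0$, and let $t_l$ be the least index such that the windows with indices in $(t_{l-1},t_l]$ are $r$-universal on $V_l$. To see that $t_l$ exists, choose in each earlier block $V_k$ a descending sequence of load at most $r$ whose earliest embedding after $t_{k-1}$ ends at $t_k$. Their concatenation with any such sequence in $V_l$ must be carried.

At most $\rho$ windows contain $V_1$. Hence, for at least $M-2-3\rho=M/2$ indices $l\le M-2$, no such window has its index in $(t_{l-1},t_{l+2}]$. Fix such an $l$.

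Among the descending sequences of load at most $r-1$ in $V_l$, take one whose earliest embedding ends last (the empty one if $r=1$). Append the interval $V_1\cup\dots\cup V_{l+1}$, and let $\tau$ be its index in the earliest embedding. The windows up to $\tau$ are $(r-1)$-universal on $V_l$. Any descending sequence of load at most $r$ in $V_{l+2}$ can still be appended, so the windows after $\tau$ are $r$-universal on $V_{l+2}$. By the choice of $l$, either $\tau\le t_{l-1}$ or $\tau>t_{l+2}$.

It follows that, for at least $M/4$ blocks $V_k$, the windows with indices outside $(t_{k-1},t_k]$ are $(r-1)$-universal on $V_k$. The length is therefore at least
$$M\cdot4^{-r}\binom{h-1}{r}M^{h-1}+\frac M4\cdot4^{1-r}\binom{h-1}{r-1}M^{h-1},$$
which equals (2).

Thus $\rho\ge4^{-d}\binom hd$ for $h=\lfloor\log(n/2)/\log M\rfloor$. Either $\rho>(\log n)^d$, or $\log M=O_d(\log\log n)$. The assertion follows in both cases. $\square$

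## 2 Exact duality for multi-composed optimization problems

Let $n\ge1$, and let $X_0,\dots,X_n,Z$ be Hausdorff locally convex spaces. Order $X_i$, $i<n$, by a convex cone $K_i$, and $Z$ by a convex cone $Q$. We omit the cone from $\leqq$ when it is clear. Let $S\subseteq X_n$ be convex, $f:X_0\to\overline{\mathbb R}$ proper and convex, $F^i:X_i\to\overline X_{i-1}$ proper and $K_{i-1}$-convex, and $g:X_n\to\overline Z$ proper and $Q$-convex. Put
$$\mathcal A=\{x\in S:g(x)\in-Q\},\qquad\varphi=f\circ F^1\circ\dots\circ F^n+\delta_{\mathcal A},\qquad D=\operatorname{dom}\varphi,$$
and suppose that $D\ne\emptyset$. For $x^*\in X_n^*$ consider
$$(P^C_{x^*})\qquad\inf_{x\in X_n}\{\varphi(x)-\langle x^*,x\rangle\},$$
whose value is $-\varphi^*(x^*)$. Stable strong duality means that, for every $x^*$, the dual problem has this value and attains it.

Write $F^0=f$, $y_i(x)=(F^{i+1}\circ\dots\circ F^n)(x)$ for $0\le i<n$, and $y_n(x)=-g(x)$ for $x\in\mathcal A$. **Throughout we assume** the monotonicity condition

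**(H1)** $F^i(y_i(x))\leqq F^i(y)$ whenever $x\in\mathcal A$, $0\le i<n$, $y\in X_i$ and $y_i(x)\leqq y$.

Where stated, we also assume the domain inclusions

**(H2)** $F^n(\mathcal A\cap\operatorname{dom}F^n)\subseteq\operatorname{dom}F^{n-1}$, and $F^i(\operatorname{dom}F^i)\subseteq\operatorname{dom}F^{i-1}$ for $1\le i<n$.

In [6], (H2) is assumed and $F^0,\dots,F^{n-1}$ are increasing on their domains, which together imply (H1). The data are there also *closed*, meaning that $S$, the cones and the epigraphs of $f$, $F^i$ and $g$ are closed. We do not assume this.

Following the lifting in [6, 14], take $E_i=X_i$ for $0\le i<n$ and $E_n=Z$. Define a chain $C$ by
$$C_0=\operatorname{dom}f\times\{0\},\qquad C_i=\operatorname{epi}_{K_{i-1}}F^i\quad(1\le i<n),\qquad C_{n+1}=\{0\}\times Q,$$
$$C_n=\{(u,\eta):\ g(x)\leqq-u\text{ and }F^n(x)\leqq\eta\text{ for some }x\in S\}.$$
Let $\theta_0(y,0)=f(y)$, and let $\theta_n(u,\eta)$ be the infimum of $-\langle x^*,x\rangle$ over the points $x$ admitted in the definition of $C_n$. The other $\theta_j$ are zero. All these functions are convex.

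For $x\in D$, the family $y(x)=(y_i(x))$ is a trajectory with cost $\sum_j\theta_j\le\varphi(x)-\langle x^*,x\rangle$. Conversely, let $(y_i)$ be a trajectory and let $x$ be admitted for $(y_n,y_{n-1})$. Then $x\in\mathcal A$, and (H1) gives successively $y_i(x)\leqq y_i$ for $i=n-1,\dots,0$ and $\varphi(x)\le f(y_0)$. Hence
$$\inf_{\text{trajectories of }G}\ \sum_j\theta_j=-\varphi^*(x^*)\tag{3}$$
for every chain $G$ with $G_j\subseteq C_j$ that retains the trajectories $y(x)$, $x\in D$.

Under (H2), define
$$A_n=\operatorname{span}g(D),\quad A_{n-1}=\operatorname{aff}F^n(D),\quad A_{i-1}=\operatorname{aff}F^i(A_i\cap\operatorname{dom}F^i)\quad(i=n-1,\dots,1),$$
and $S_0=\{x\in S:g(x)\in A_n,\ F^n(x)\in A_{n-1}\}$. With $K_n=Q$, let $\Lambda$ be the set of all $z\in\prod_{i=0}^nE_i'$ such that each $z_i$ is nonnegative on $K_i\cap(A_i-A_i)$.

**Theorem 2.1.** *Assume (H1) and (H2). Then for every $x^*\in X_n^*$*
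$$\varphi^*(x^*)=\min_{z\in\Lambda}\Big\{f^*_{A_0}(z_0)+\sum_{i=1}^{n-1}(z_{i-1}F^i)^*_{A_i}(z_i)+\big((z_{n-1}F^n)+(z_ng)\big)^*_{S_0}(x^*)\Big\}.\tag{4}$$
*The minimum is attained at continuous functionals if all $A_i$ are finite-dimensional. The same holds if all spaces are Fréchet spaces and the data and all $A_i$ are closed.*

**Proof.** Let $z\in\Lambda$ and $x\in D$. Evaluating the suprema at $y_0(x),\dots,y_{n-1}(x),x$ shows that the expression in braces is at least $\langle x^*,x\rangle-\varphi(x)-\langle z_n,g(x)\rangle$. As $\langle z_n,g(x)\rangle\le0$, this proves "$\le$". We may now suppose that $\varphi^*(x^*)$ is finite.

Put $G_j=C_j\cap(A_j\times A_{j-1})$, where $A_{-1}=A_{n+1}=\{0\}$. For $x\in D$, the family $y(x)$ is a trajectory of $G$, and it remains one when $y_n(x)$ is replaced by $0$. Thus $\operatorname{aff}Y_i(G)=A_i$ for $i=n,n-1$.

Suppose this equality holds for some $1\le i<n$, and let $y\in A_i\cap\operatorname{dom}F^i$. By (H2), $F^i(y)$ is continuable in $G$. Lemma 1.2 gives $F^i(y)\in\operatorname{aff}Y_{i-1}(G)$. So the equality holds for all $i$.

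Using one trajectory in the layers $j>i$ and another in the layers $j\le i$, we see that $U(G)$ contains every vector with $i$-th component in $Y_i(G)-Y_i(G)$ and all other components zero. This difference set is convex and symmetric and spans $A_i-A_i$, so it is absorbing there. Hence $U(G)$ is absorbing in $\prod_i(A_i-A_i)$, which contains it, and $G$ is regular.

By (3) and Lemma 1.1(a), equality (1) holds for some $z$ with $-v=\varphi^*(x^*)$. All suprema in (1) are then finite. Adding $(0,k)$ with $k\in K_i\cap(A_i-A_i)$ maps $G_{i+1}$ into itself and does not increase $\theta_{i+1}$. Therefore $z\in\Lambda$, and the supremum with index $n+1$ is zero. The other suprema dominate the corresponding terms of (4), which proves (4).

The expression in (4) depends only on the restrictions of the $z_i$ to $A_i-A_i$. By the Hahn–Banach theorem it suffices that these be continuous, which is automatic in finite dimension.

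In the Fréchet case we use the Robinson–Ursescu theorem [15, Section 1.3]: a multifunction between Fréchet spaces with closed convex graph is open at each point of the graph whose image component lies in the core of the range. Apply it to the map sending $(x,(y_i),(\eta_i),r)$ to $(\eta_i-y_i)\in\prod_i(A_i-A_i)$, subject to the constraints defining $G$ and to $f(y_0)-\langle x^*,x\rangle\le r$. It shows that the function $p$ from Lemma 1.1 is bounded above near $0$. Its affine minorant $v-\langle z,\cdot\rangle$ is therefore continuous. $\square$

**Remark 2.1.** Discontinuous multipliers can be needed in (4). Take $n=1$, $X_0=X_1=\ell^2$, $K_0=\{0\}$, $Z=\{0\}$, the closed unit ball as $S$, $F^1(x)=(x_k/k)_k$ and $x^*=(1/k)_k$. Let $f(F^1(x))=\langle x^*,x\rangle$ for $x\in S$, and $f=+\infty$ elsewhere. A minimizer must satisfy $z_0\circ F^1=x^*$, so $z_0$ equals $1$ at every unit coordinate vector.

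Theorem 2.1 presupposes that the sets $A_i$ are known. We now construct a dual problem that does not. **For the rest of this section let $d_i=\dim E_i\le d<\infty$ for $i=0,\dots,n$.** The decision space $X_n$ remains arbitrary.

Let $\Sigma=(I_1,\dots,I_T)$ be a schedule in $\{0,\dots,n\}$. A *certificate* $c$ consists of an affine function $w_i^\tau$ and a nonnegative polynomial $q_i^\tau$ of degree at most two on $E_i$, for each $\tau$ and each $i\in I_\tau$. For $i\notin I_\tau$ both are zero. Certificates form a convex cone of dimension $O((d+1)^2|\Sigma|)$. Put $G_j^0=C_j$ and
$$G_j^\tau=\{(y,\eta)\in G_j^{\tau-1}:\ w_j^\tau(y)=w_{j-1}^\tau(\eta),\ q_j^\tau(y)=0\}.$$
Layer $j$ *accepts* $c$ if, for every $\tau$,

**(A1)** $w_j^\tau(y)\le w_{j-1}^\tau(\eta)$ for all $(y,\eta)\in G_j^{\tau-1}$;

**(A2)** $q_{j-1}^\tau(\eta)=0$ for all $(y,\eta)\in G_j^\tau$.

For $z\in\prod_iE_i^*$ define
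$$\Theta_j(c,z)=\sup_{(y,\eta)\in G_j^T}\{\langle z_j,y\rangle-\langle z_{j-1},\eta\rangle-\theta_j(y,\eta)\}$$
if layer $j$ accepts $c$, and $\Theta_j(c,z)=+\infty$ otherwise. The dual problem is
$$(D^\Sigma_{x^*})\qquad\sup_{c,z}\Big\{-\sum_{j=0}^{n+1}\Theta_j(c,z)\Big\}.$$
Each $\Theta_j$ involves only the data of layer $j$ and the variables with subscripts $j$ and $j-1$. For $c=0$ the sum is
$$f^*(z_0)+\sum_{i=1}^{n-1}(z_{i-1}F^i)^*(z_i)+\big((z_{n-1}F^n)+(z_ng)\big)^*_S(x^*)$$
if $z_i\in K_i^*$ for all $i$, and $+\infty$ otherwise. This gives the Lagrange dual of [6].

**Lemma 2.1.** *Each $\Theta_j$ is convex in $(c,z)$. If all layers accept $c$, then every trajectory of $C$ is a trajectory of $G^T$, and all $w_i^\tau$ and $q_i^\tau$ vanish along it. Moreover, $\sum_j\Theta_j(c,z)\ge\varphi^*(x^*)$ for all $(c,z)$.*

**Proof.** Let layer $j$ accept $c'$ and $c''$, and let $c=\lambda c'+(1-\lambda)c''$ with $0<\lambda<1$. Suppose that $G_j^{\tau-1}(c)=G_j^{\tau-1}(c')\cap G_j^{\tau-1}(c'')$. On this set, $w_{j-1}^\tau(\eta)-w_j^\tau(y)$ and $q_j^\tau(y)$ are nonnegative for both $c'$ and $c''$. So they are nonnegative for $c$, and vanish for $c$ exactly where they vanish for both. This gives (A1), the intersection formula for $\tau$, and (A2). By induction layer $j$ accepts $c$, and the formula for $\tau=T$ yields the convexity of $\Theta_j$.

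If all layers accept $c$, then $w^\tau$ is a thread of $G^{\tau-1}$ and vanishes along each trajectory $(y_i)$ of that chain. Starting from $q_{n+1}^\tau=0$, we obtain successively for $j=n+1,\dots,0$ that $(y_j,y_{j-1})\in G_j^\tau$ and, by (A2), that $q_{j-1}^\tau(y_{j-1})=0$. The last assertion follows by evaluating the suprema along trajectories and using (3). $\square$

**Theorem 2.2.** *Assume (H1), and let $X_0,\dots,X_{n-1},Z$ have dimensions $d_0,\dots,d_n\le d$. Then*
$$(f\circ F^1\circ\dots\circ F^n)^*_{\mathcal A}(x^*)=\min_{c,z}\sum_{j=0}^{n+1}\Theta_j(c,z)\qquad\text{for all }x^*\in X_n^*\tag{5}$$
*in each of the following cases.*

*(a) (H2) holds, and $\Sigma$ consists of $d_n$ copies of $\{n\}$, then $d_{n-1}$ copies of $\{n-1\}$, and so on. Here $|\Sigma|=d_0+\dots+d_n$.*

*(b) $\Sigma=\Sigma_{n,d}$, and (H2) is not required. Here $|\Sigma|\le2(n+1)(2\lceil\log_2(n+1)\rceil+4)^d$.*

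*In both cases one certificate serves for all $x^*$.*

**Proof.** By Lemmas 1.1 and 2.1 and by (3), it suffices to find a certificate, accepted by all layers, for which every thread of $G^T$ is tight. This requirement does not involve $x^*$. Write $Y_i=Y_i(C)$.

(a) A window $\{i\}$ affects only the layers $i+1$ and $i$. We treat $i=n,\dots,0$ in turn. Let $O$ and $P$ be the projections onto $E_i$ of the current layers $i+1$ and $i$, respectively. Both contain $Y_i$. We shall arrange that, after the windows $\{i\}$,
$$P\subseteq\operatorname{aff}Y_i,\qquad P\cap\operatorname{ri}O\neq\emptyset.\tag{6}$$

Before these windows, layer $i$ is still $C_i$, and by (H2) every point of $O\cap P$ is continuable in $C$. It follows that $O\cap P\subseteq\operatorname{aff}Y_i$. For $i=n$ this holds because $O=Q$. For $i<n$ it follows from Lemma 1.2 and (6) at $i+1$.

In each window proceed as follows. If $\operatorname{ri}O\cap\operatorname{ri}P=\emptyset$, proper separation [11, Theorem 11.3] gives an affine function $w$ that is nonnegative on $O$, nonpositive on $P$, and not identically zero on $O\cup P$. Otherwise take $w=0$. Put $O'=O\cap\{w=0\}$, and let $q$ be the squared Euclidean distance to $\operatorname{aff}O'$.

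With these data both layers satisfy (A1) and (A2). The new projections are $O'$ and $P'=P\cap\operatorname{aff}O'$, and $O'\cap P'=O\cap P$. If $w=0$, then
$$P'\subseteq\operatorname{aff}O',\qquad P'\cap\operatorname{ri}O'\ne\emptyset,\tag{7}$$
and we use zero data in the remaining windows $\{i\}$. If $w\ne0$, the dimension of $\operatorname{aff}(O\cup P)$ drops. After $d_i$ drops, both projections are the same singleton. So (7) holds at the end in every case, including $d_i=0$.

Join a point of $P'\cap\operatorname{ri}O'$ to any point of $P'$. By (7), an initial part of this segment lies in $O'\cap P'$. Hence $P'\subseteq\operatorname{aff}(O'\cap P')\subseteq\operatorname{aff}Y_i$, which proves (6).

Later windows leave layer $i+1$ unchanged and can only shrink layer $i$. Let $(w_i)$ be a thread of $G^T$. Each $w_i$ vanishes on $\operatorname{aff}Y_i$, and hence on the projection of $G_i^T$ onto $E_i$. The thread inequality in layer $i+1$ then shows that $w_i\ge0$ on the set $O$ in (6). As $w_i$ vanishes at a point of $\operatorname{ri}O$, it vanishes on $O$. Thus the thread is tight.

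(b) We first reduce the chain without regard to the schedule. Start with $L_i=E_i$, and consider the chain with layers $C_j\cap(L_j\times L_{j-1})$. Suppose that it has a thread $w$ with $w_i\not\equiv0$ on $L_i$ for some $i$. Choose a maximal interval $J$ of such indices and replace $w_i$ by zero for $i\notin J$. The result is still a thread, because $w_i$ vanished on $L_i$ at the two indices adjacent to $J$.

Now replace $L_i$ by $L_i\cap\{w_i=0\}$. This preserves all trajectories and lowers $\dim L_i$ for every $i\in J$. Repeat until no such thread exists. We obtain threads $w^{(1)},\dots,w^{(m)}$ supported on intervals $J_1,\dots,J_m$, and this sequence of intervals has load at most $d$. Every thread of the final chain is tight.

Define $\tau(k)$ recursively as the least $\tau$ such that $J_k\subseteq I_\tau$ and $\tau>\tau(l)$ for all $l<k$ with $J_l$ touching $J_k$. To see that it exists, go back from $k$ to such an $l$ with largest $\tau(l)$, and repeat as long as possible. Read forwards, the intervals visited form a $d$-walk ending in $J_k$. On its earlier terms, $\tau$ is the earliest embedding. By Lemma 1.3 this embedding extends to $J_k$.

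Put $w_i^{\tau(k)}=w_i^{(k)}$ for $i\in J_k$, let all other $w_i^\tau$ be zero, and put $q_i^\tau=(w_i^\tau)^2$. This is consistent, since intervals with the same value of $\tau$ do not touch.

Fix a layer $j$. The intervals $J_k$ that meet $\{j-1,j\}$ touch one another, so $\tau$ is strictly increasing on their indices. Layer $j$ therefore receives the corresponding threads one at a time and in their original order. Each of them imposes exactly the equations $w_j^{(k)}(y)=w_{j-1}^{(k)}(\eta)=0$. By induction, the layer passes through the same sets as in the original reduction, and (A1) and (A2) hold. Hence $G^T$ is the final chain above. $\square$

**Remark 2.2.** Under the hypotheses of [6], their Theorem 2.1 says that $(RC_L)$ holds precisely when $c=0$ suffices in (5) for every $x^*$.

Call $\Sigma$ *exact* for a problem if (5) holds at $x^*=0$. Let $\psi(t)=-\sqrt{-t}$ for $t\le0$ and $\psi(t)=+\infty$ for $t>0$.

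**Theorem 2.3.** *Let $d\ge1$, and consider problems with $Z=\{0\}$ and $\dim X_i\le d$ for $i<n$.*

*(a) A schedule that is exact for all such problems satisfying (H1) and (H2) has length at least $nd$.*

*(b) For large $n$, a schedule that is exact for all such problems with closed data and everywhere increasing $f,F^1,\dots,F^{n-1}$ has length at least $\gamma_d\,n(\log n/\log\log n)^d$.*

*(c) There is such a problem with $d=1$, satisfying all standing hypotheses of [6], for which every exact schedule has at least $n$ windows.*

**Proof.** In all examples $S=\{0\}$, $F^n=0$, $\varphi^*(0)=0$, and zero is a trajectory. Let $(c,z)$ attain (5) at $x^*=0$. By Lemma 2.1 the $w_i^\tau$ are linear and the $q_i^\tau$ are quadratic forms. Every $\Theta_j(c,z)$ is nonnegative, so $\Theta_0(c,z)=0$.

(a) Order $X_i=\mathbb R^d$, $i<n$, by the lexicographic cone $K$, and let $e_1,\dots,e_d$ be the unit vectors. Put $f(-se_d)=-\min\{\sqrt s,1\}$ for $s\ge0$, $f=-1$ on the rest of $-K$, and $f=+\infty$ outside $-K$. This function is convex, because $-\mathbb R_+e_d$ is a face of $-K$. Let $F^i=f(\cdot)e_d$ for $1\le i<n$. Then (H1) and (H2) hold.

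Say that $i$ is *reached* at step $\tau$ if $w_i^\tau(e_d)\ne0$. Until this happens, $(0,e_d)$ stays in layer $i+1$, so (A2) gives $q_i^\tau(e_d)=0$.

The index $0$ must be reached. Otherwise the ray $-\mathbb R_+e_d$ stays in layer $0$, and $\Theta_0(c,z)>0$. Next let $1\le i<n$. As long as neither $i$ nor $i-1$ has been reached, layer $i$ contains $(0,e_d)$ and $(-se_d,-\sqrt s\,e_d)$ for $0\le s\le1$. By (A1), the next $w_{i-1}^\tau$ vanishes at $e_d$. So $i-1$ is reached only after $i$, and all of $0,\dots,n-1$ are reached.

Let $K^{(r)}=\{\eta\in K:\eta_1=\dots=\eta_r=0\}$. A linear functional that is nonnegative on $K^{(r)}$ vanishes on $K^{(r+1)}$. By induction, after $r<d$ windows containing $i$, layer $i+1$ contains $\{0\}\times K^{(r)}$ and $i$ has not been reached. Hence each $i<n$ lies in at least $d$ windows.

(b) By Lemma 1.4 it suffices to show that $\Sigma$ carries every descending sequence $(J_1,\dots,J_m)$ of load at most $d$ in $\{0,\dots,n-1\}$. Extend $J_m$ down to $0$, and write $b_k=\min J_k$. If $b_k-1\notin J_{k+1}$, extend $J_{k+1}$ up to $b_k-1$. The added gaps are disjoint, and any original interval meeting the gap above $J_{k+1}$ contains $J_{k+1}$. So the load remains at most $d$.

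Let $X_i$ have the basis $\{e_k:i\in J_k\}$ and the coordinatewise order. Put $f(te_m)=\psi(t)$. For $1\le j<n$ put
$$F^j\Big(\sum_kt_ke_k\Big)=\sum_{k:\ j,\,j-1\in J_k}t_ke_k+\sum_{k:\ b_k=j}\psi(t_k)e_{k+1},$$
with value $+\infty$ if the argument of $\psi$ is positive. These data are closed, convex and everywhere increasing. The layer $C_j$ contains the points
$$\begin{aligned}&(0,e_l)&&\text{if }j-1\in J_l,\\&\pm(e_l,e_l)&&\text{if }j,\,j-1\in J_l,\\&(-se_l,-\sqrt s\,e_{l+1}),\ s\ge0,&&\text{if }j=b_l,\ l<m.\end{aligned}\tag{8}$$

Say that step $\tau$ *ignores* $l$ if $w_i^\tau(e_l)=q_i^\tau(e_l)=0$ for all $i\in J_l$. Let $\sigma_k$ be the first step that fails to ignore some $l\ge k$. These steps exist: if $m$ were always ignored, we would have $\Theta_0(c,z)=\psi^*(z_0)>0$.

Before step $\tau=\sigma_k$, all points (8) with $l\ge k$ are still present. By (A1), the first two kinds of points show that $w_i^\tau(e_l)$ has a constant value $a_l\ge0$ for $i\in J_l$. The third kind gives $a_{l+1}\sqrt s\le a_ls$ for all $s\ge0$. Hence $a_l=0$ for $l>k$.

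If $l\ge k$ and $a_l=0$, apply (A2) to $(0,e_l)$ in layer $1+\max J_l$, and then to $(e_l,e_l)$ in the following layers. This gives $q_i^\tau(e_l)=0$ for all $i\in J_l$. So step $\sigma_k$ ignores every $l>k$, and consequently $a_k>0$. It follows that $\sigma_1<\dots<\sigma_m$ and $J_k\subseteq I_{\sigma_k}$.

(c) Apply the construction in (b) to $J_k=\{n-k\}$, $k=1,\dots,n$. It gives $f=F^1=\dots=F^{n-1}=\psi$, and (H2) holds. $\square$

**Remark 2.3.** If every window is $\{0,\dots,n\}$ and $q=0$, then $(D^\Sigma_{x^*})$ is the affine form of the extended dual of Liu and Pataki [8, Theorem 2] for the lifted problem. By Theorem 2.3(c) it needs length at least $n(n+1)$. In contrast, for $Z=\{0\}$ and fixed $d$, the least length that guarantees stable strong duality is exactly $nd$ with (H2), and $n(\log n)^{d-o(1)}$ without it. These statements concern the number of variables in the duals $(D^\Sigma_{x^*})$. They do not bound other kinds of duals or the cost of evaluating the $\Theta_j$.

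## 3 $\varepsilon$-subdifferential formulae and $\varepsilon$-optimality conditions

We now give counterparts of [6, Theorems 3.1 and 3.2] that need no regularity condition. Outside $D$ the $\varepsilon$-subdifferential of $\varphi$ is empty.

**Theorem 3.1.** *Let $x\in D$, $y_i=y_i(x)$ and $\varepsilon\ge0$. Below, $\varepsilon_0,\dots,\varepsilon_{n+1}$ range over the nonnegative numbers with sum $\varepsilon$.*

*(a) Under (H1) and (H2),*
$$\partial_\varepsilon\varphi(x)=\bigcup\partial_{\varepsilon_n}\big((z_{n-1}F^n)+(z_ng)+\delta_{S_0}\big)(x),$$
*where the union is taken over all $(\varepsilon_j)$ and $z\in\Lambda$ satisfying*

*(i) $f(y_0)+f^*_{A_0}(z_0)-\langle z_0,y_0\rangle\le\varepsilon_0$,*

*(ii) $(z_{i-1}F^i)(y_i)+(z_{i-1}F^i)^*_{A_i}(z_i)-\langle z_i,y_i\rangle\le\varepsilon_i$ for $1\le i<n$,*

*(iii) $-\langle z_n,g(x)\rangle\le\varepsilon_{n+1}$.*

*(b) In either case of Theorem 2.2, $x^*\in\partial_\varepsilon\varphi(x)$ if and only if there are $(c,z)$ and $(\varepsilon_j)$ with*
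$$\Theta_j(c,z)+\kappa_j-\langle z_j,y_j\rangle+\langle z_{j-1},y_{j-1}\rangle\le\varepsilon_j,\qquad j=0,\dots,n+1,\tag{9}$$
*where $\kappa_0=f(y_0)$, $\kappa_n=-\langle x^*,x\rangle$, and the other $\kappa_j$ are zero.*

**Proof.** Recall that $x^*\in\partial_\varepsilon h(x)$ means $h(x)+h^*(x^*)-\langle x^*,x\rangle\le\varepsilon$. In (a), consider this gap for $h=(z_{n-1}F^n)+(z_ng)+\delta_{S_0}$, together with the left-hand sides of (i)–(iii). In (b), consider the left-hand sides of (9).

These $n+2$ quantities are nonnegative, in (b) provided that all layers accept $c$, as (9) requires. Their sum is $\varphi(x)-\langle x^*,x\rangle$ plus the objective of (4) or (5), respectively. By Theorem 2.1 or 2.2, this sum attains the minimum $\varphi(x)+\varphi^*(x^*)-\langle x^*,x\rangle$. Suitable $\varepsilon_j$ exist exactly when this minimum is at most $\varepsilon$. $\square$

**Corollary 3.1.** *Under the hypotheses of either part of Theorem 3.1, a point $x\in D$ is an $\varepsilon$-optimal solution of $(P_0^C)$ if and only if the conditions of that part can be satisfied with $x^*=0$. The corresponding dual variables are then $\varepsilon$-optimal as well.*

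**Proof.** The first assertion restates $0\in\partial_\varepsilon\varphi(x)$. Adding the conditions shows that the dual objective value is at least $\varphi(x)-\varepsilon$, which gives the second. $\square$

## 4 Applications

### 4.1 Convex fractional problems

Let $S$, $g$ and $\mathcal A\ne\emptyset$ be as in Section 2, with decision space $X$ and arbitrary $Z$. For $k=1,\dots,m$, let $h_k:S\to[0,\infty)$ be convex and $l_k:S\to(0,\infty)$ concave. Let $\Phi:\mathbb R^m\to\mathbb R$ be convex, and increasing on $\mathbb R^m_+$. Put $Z_0=\operatorname{span}g(\mathcal A)$ and $S_1=\{x\in S:g(x)\in Z_0\}$. For such finite $\Phi$ we obtain a version of [6, Theorem 4.1] without its regularity condition.

**Theorem 4.1.** *For every $x^*\in X^*$,*
$$\sup_{x\in\mathcal A}\Big\{\langle x^*,x\rangle-\Phi\Big(\frac{h_1(x)^2}{l_1(x)},\dots,\frac{h_m(x)^2}{l_m(x)}\Big)\Big\}=\min\Big\{\Phi^*(\lambda)+\Big(\sum_k(a_kh_k-b_kl_k)+(zg)\Big)^*_{S_1}(x^*)\Big\}.$$
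*The minimum is taken over $\lambda,a,b\in\mathbb R_+^m$ with $a_k^2\le4\lambda_kb_k$ for all $k$, and over $z\in Z'$ nonnegative on $Q\cap Z_0$.*

**Proof.** Take $n=2$, the coordinatewise orders, $f=\Phi$, $F^2=(h,-l)$ on $S$, and
$$F^1(s,t)=\big(\max\{s_k,0\}^2/(-t_k)\big)_k\quad\text{on }\mathbb R^m\times(-\infty,0)^m.$$
Then (H1) and (H2) hold. Obtain $G$ from $C$ by restricting only the component in $Z$ to $Z_0$.

Since $f$ is finite and $\operatorname{dom}F^1$ is open, $U(G)$ absorbs the factors $E_0$ and $E_1$. It absorbs $Z_0$ as in the proof of Theorem 2.1. So $G$ is regular, and the derivation of (4) applies with unrestricted conjugates of $f$ and $(\lambda F^1)$, with $\lambda,a,b\in\mathbb R_+^m$, and with $S_1$ in place of $S_0$. Finally, $(\lambda F^1)^*(a,b)$ is zero if $a_k^2\le4\lambda_kb_k$ for all $k$, and $+\infty$ otherwise. $\square$

### 4.2 Convex multistage problems

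Let $\dim E_i\le d$, and let $\theta_j:E_j\times E_{j-1}\to\overline{\mathbb R}$ be any proper convex stage costs whose domains $C_j$ admit a trajectory. Entropy-like costs, which may have no subgradients on the boundaries of their domains, are included. The proof of Theorem 2.2(b) used the composed structure only through (3). It therefore also gives
$$\inf_{(y_i)}\sum_{j=0}^{n+1}\theta_j(y_j,y_{j-1})=\max_{c,z}\Big\{-\sum_{j=0}^{n+1}\Theta_j(c,z)\Big\}$$
for $\Sigma=\Sigma_{n,d}$. Thus every feasible convex multistage problem with fixed state dimension $d$ has an exact convex dual, separated by stages, with $O(n\log^dn)$ variables.
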